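# Stable compositional distributions are Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable mixed graphs describe a directed acyclic graph (DAG) after marginalisation and conditioning by edges between pairs of nodes. In this paper, we determine the classes of distributions that admit a pairwise description of the same kind. We call a class of positive distributions stable if it is closed under marginalisation, conditioning and adding conditionally independent copies of variables. The last operation is available whenever DAG models can be built from the regressions of the class. We prove that four properties of a stable class are equivalent: its members satisfy the composition property of conditional independence; the pairwise Markov property implies the global one for maximal stable mixed graphs; all interactions are pairwise; and its members are Gaussian once each variable is replaced by a sufficient statistic. The state spaces are arbitrary standard Borel spaces, and no linear structure, smoothness, moments or parametric form is assumed. For locally bounded densities, any uniform bound on the order of interactions gives the same conclusion.

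## 1. Introduction

*Introduction and motivation.* The independence models of DAGs are not stable under marginalisation and conditioning. Stability is restored by passing to ribbonless, summary or ancestral graphs [14, 15, 19]. However many variables are hidden or selected upon, three types of edges between pairs of observed nodes describe all the independencies that remain.

To carry this pairwise description over from graphs to distributions, one needs the *composition property*: a variable that is independent of each of two others is independent of the pair. Separation in graphs has this property, but distributions in general do not. It is the assumption under which the statements attached to the missing edges of a maximal mixed graph imply all its separations [17]. It is also required for tracing dependencies along paths [20], and it is part of the characterisation of faithfulness in [16]; see [13] for recent developments.

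Gaussian distributions are compositional. So are totally positive distributions [7] and certain symmetric binary distributions [21], but the regressions of these two classes cannot be combined freely. This raises the question of whether there is another class, for instance for counts, waiting times or directions, in which one can build DAG models, marginalise and condition without losing composition. The same question can be asked about pairwise interaction models, such as the auto-models of [2].

We show that there is none. We start from a single positive distribution and repeatedly add conditionally independent copies of its variables. If all resulting distributions are compositional, then all dependence in the original one is carried by jointly Gaussian statistics of the individual variables. The converse also holds. Thus Gaussian dependence is characterised by conditional independence alone.

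Classical characterisations of the Gaussian law, such as the Darmois–Skitovich theorem [11] and those by conditional distributions [1], start from linear forms or from prescribed conditional families. Here the linear structure is part of the conclusion. The copying operation is a special case of the Markov combination of [5], and is the basic tool of [22]. The closest earlier work known to us is that of Boege [3], who uses the closure of the Gaussian family under copying to derive properties of Gaussian independence models. Our main theorem goes in the opposite direction. Without copying, many non-Gaussian families are stable under marginalisation and conditioning [7, 8].

Two steps of our proof have familiar antecedents. One uses an exponential tilt that acts as a translation, as in [9]. The other reveals a variable through many weak observations, as in stochastic localisation [6].

*Structure of the paper.* Sections 2 and 3 contain the definitions for distributions, independence models and Markov properties. In Section 4, we define stable classes of distributions.

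In Section 5, we introduce essentially Gaussian distributions. We show that they are forced by composition in Section 6, and by a bound on the order of interactions in Section 7.

In Section 8, we combine these results and specialise them to the usual state spaces. In Section 9, we discuss the assumptions. The longer proofs are given in the Appendix.

## 2. Basic definitions and concepts

*Positive distributions.* Let $V$ be a finite set, and let each $X_v$, $v\in V$, take values in a standard Borel space $\mathcal X_v$. We write $P$ for the joint distribution and $P_v$ for the marginals. For $A\subseteq V$, we call $X_A=(X_v)_{v\in A}$ a *block*.

We call $P$ *positive* if $P$ and $\bigotimes_vP_v$ have the same null sets. This holds whenever $P$ has a strictly positive density with respect to a product of $\sigma$-finite measures. All distributions are assumed positive unless otherwise stated. We denote by $f$ the density of $P$ with respect to $\bigotimes_vP_v$, and by $f_A$ the corresponding density of $X_A$.

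We say that $f$ is *locally bounded* if there are measurable sets $B_{v,k}\uparrow\mathcal X_v$ such that $f$ is essentially bounded on $\prod_vB_{v,k}$ for each $k$. This is automatic for countable state spaces and for continuous densities on $\sigma$-compact spaces.

*Interactions.* We say that $P$ has *order at most $d$* if $\log f$ is almost everywhere a sum of measurable functions of at most $d$ variables each. We call $P$ *pairwise* if it has order at most two.

For two points $x,x'$ and $S\subseteq V$, let $x^S$ be $x$ with its coordinates in $S$ replaced by those of $x'$. Put
$$\Delta_A\varphi=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\varphi(x^S).$$
By Möbius inversion, $P$ has order at most $d$ if and only if $\Delta_A\log f=0$ for almost all $(x,x')$ whenever $|A|=d+1$.

*Conventions.* Constants count as Gaussian, so limits in probability of Gaussian variables are Gaussian. For a probability measure $\pi$, we denote by $L^0(\pi)$ the separable space of real measurable functions with convergence in probability. It is unchanged when $\pi$ is replaced by an equivalent measure. Generated $\sigma$-fields are completed by null sets.

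## 3. Independence models for distributions and mixed graphs

*Composition.* We write $\perp\!\!\!\perp$ for conditional independence. A distribution is *compositional* if, for all disjoint $A,B,C,D\subseteq V$,
$$X_A\perp\!\!\!\perp X_B\mid X_C\ \text{ and }\ X_A\perp\!\!\!\perp X_D\mid X_C\quad\Longrightarrow\quad X_A\perp\!\!\!\perp X_{B\cup D}\mid X_C .$$
The independence model of a positive distribution is always a graphoid. Under this condition it is a compositional graphoid.

*Markov properties.* We refer to [15] for ribbonless graphs and $m$-separation. Summary and ancestral graphs are ribbonless. A graph is *maximal* if each pair of non-adjacent nodes is $m$-separated by some set.

The *global Markov property* requires every $m$-separation to be a conditional independence. The *pairwise Markov property* requires only that non-adjacent nodes $i,j$ be independent given $(\operatorname{ant}(i)\cup\operatorname{ant}(j))\setminus\{i,j\}$. Here $\operatorname{ant}(i)$ consists of the nodes from which $i$ is reached by lines followed by forward arrows, after arrowheads pointing to lines have been removed recursively.

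Sadeghi and Lauritzen [17] proved that the two properties are equivalent for compositional graphoids and maximal ribbonless graphs.

## 4. Marginalisation, conditioning, copying and stability

*Copying.* Let $A$ and $B$ be disjoint subsets of $V$. A *copy of $X_B$ given $X_A$* is a new block $X'_B$ such that $(X_A,X'_B)$ has the same law as $(X_A,X_B)$, and $X'_B$ is independent of all existing variables given $X_A$. The extended distribution is positive, with density
$$f(x)\,\frac{f_{A\cup B}(x_A,x'_B)}{f_A(x_A)}.\tag{4.1}$$
A distribution is *derived from $P$* if it is obtained from $P$ by finitely many copyings, marginalisations and relabellings.

*Stable classes of distributions.* We call a class of positive distributions *stable* if, with each member $P$, it contains

1. every distribution derived from $P$;
2. for every $C\subseteq V$, the conditional distribution given $X_C=x_C$ for almost all $x_C$.

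The regular Gaussian distributions form a stable class, and so do the positive distributions on finite state spaces.

Copying is a weak form of the requirement that DAG models can be built within the class. Call the conditional distribution of one variable given the others, in any member, a *regression* of the class.

**Proposition 1.** *Suppose that a class is closed under marginalisation, and under adding to a member a new variable generated from existing variables by a regression of the class. Then it is closed under copying.*

*Proof.* Write $B=\{b_1,\dots,b_k\}$. Generate $X'_{b_j}$ from $X_A,X'_{b_1},\dots,X'_{b_{j-1}}$ by the regression of $X_{b_j}$ on $X_A,X_{b_1},\dots,X_{b_{j-1}}$. ∎

*Example.* Let $X$ and $Y$ be independent fair bits. Let $Z$ be a bit that equals $Y$ with probability $1/2$ when $X=0$ and with probability $3/4$ when $X=1$. Let $Y'$ be a copy of $Y$ given $(X,Z)$. Then $X\perp\!\!\!\perp Y$ and $X\perp\!\!\!\perp Y'$. However, the probability of $Y=Y'$ is $1/2$ given $X=0$ and $5/8$ given $X=1$. Composition fails because the information that $Z$ carries about $Y$ depends on $X$.

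## 5. Essentially Gaussian distributions

*Definition of essentially Gaussian distributions.* A positive distribution is *essentially Gaussian* if there are measurable maps $g_v:\mathcal X_v\to\mathbb R^{I_v}$, with $I_v$ finite or countable, such that

1. the coordinates of all the $g_v(X_v)$ are jointly Gaussian;
2. $X_v\perp\!\!\!\perp X_{V\setminus v}\mid g_v(X_v)$ for every $v$.

Thus each variable is a Gaussian statistic together with noise that is irrelevant to the other variables.

Condition 2 is equivalent to $f$ being almost everywhere a function of $g(x)=(g_v(x_v))_{v\in V}$. Indeed, the condition for $v$ says that $f$ is fixed by conditional expectation given $(g_v(x_v),x_{V\setminus v})$ under $\bigotimes_vP_v$. These operators commute, and their product is conditional expectation given $g(x)$.

*Two properties of essentially Gaussian distributions.* The familiar properties of Gaussian distributions extend to this class.

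**Proposition 2.** *The class of essentially Gaussian distributions is stable.*

**Proposition 3.** *Essentially Gaussian distributions are pairwise.*

## 6. Compositional distributions

### 6.1. Two blocks of variables

*The odds-ratio space.* Let $Y$ and $Z$ be disjoint blocks with laws $\pi$ and $\mu$. Let $b(z,y)>0$ be their joint density with respect to $\mu\otimes\pi$, and put $\ell_z=\log b(z,\cdot)\in L^0(\pi)$. Let $\mathcal S\subseteq L^0(\pi)$ be the support of the law of $\ell_Z$, so that $\ell_z\in\mathcal S$ for almost all $z$.

The *odds-ratio space* $\mathcal E(Y;Z)$ is the closed linear subspace of $L^0(\pi)$ spanned by the constants and the differences of elements of $\mathcal S$. It is this space that supplies the linear structure.

Two probability measures equivalent to $\pi$ are *translates on $\mathcal E(Y;Z)$* if, for every $h\in\mathcal E(Y;Z)$, the law of $h$ under one is a translate of its law under the other.

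*Composition turns conditioning into translation.* The following lemma is the only place in this section where composition is used directly.

**Lemma 1.** *Suppose that every distribution derived from $P$ is compositional. Let $X,Y,Z$ be disjoint blocks in one of them with $X\perp\!\!\!\perp Z\mid Y$, and let $\pi_{x,z}$ be the law of $Y$ given $X=x$, $Z=z$. There is a measurable set $\Omega$ of full measure such that $\pi_{x,z}$ and $\pi_{x',z}$ are translates on $\mathcal E(Y;Z)$ whenever $(x,z),(x',z)\in\Omega$.*

We use the lemma in two ways. When $X$ consists of copies of $Z$, it gives sub-Gaussian tails for log odds ratios. When $X$ also contains many weak observations of $Y$, it shows that log odds ratios are infinitely divisible. Together these lead to the next result.

**Proposition 4.** *Suppose that every distribution derived from $P$ is compositional, and let $Y,Z$ be disjoint blocks in one of them. Then $h(Y)$ is Gaussian for every $h\in\mathcal E(Y;Z)$.*

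### 6.2. The joint distribution

*Composition forces Gaussian dependence.* A suitable choice of blocks gives joint Gaussianity of all the node statistics at once.

**Theorem 1.** *If every distribution derived from a positive distribution $P$ is compositional, then $P$ is essentially Gaussian. The coordinates of $g_v$ can be chosen of the form*
$$x_v\mapsto\log f(x_v,s)-\log f(x_v,s'),\qquad s,s'\in\mathcal X_{V\setminus v}.\tag{6.1}$$

## 7. Distributions with interactions of bounded order

*Hyperedges of bounded size.* One might hope to obtain further stable classes by allowing interactions among triples, or among any fixed number of variables. However, copying and marginalising turn an interaction of order $d$ into one of order at least $2d-2$, and $2d-2>d$ when $d\ge3$.

**Theorem 2.** *Suppose that, for some $d$, every distribution derived from $P$ has a locally bounded density and order at most $d$. Then every distribution derived from $P$ is pairwise.*

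## 8. The relationship between the different properties

*Pairwise distributions and composition.* The remaining link rests on the classical fact that a bivariate distribution is determined by its marginals and odds ratios; compare [4].

**Proposition 5.** *If all marginals of a positive distribution, including the distribution itself, are pairwise, then it is compositional.*

**Theorem 3.** *For a positive distribution $P$, the following are equivalent.*

(a) *Every distribution derived from $P$ is compositional.*

(b) *For every distribution derived from $P$ and every maximal ribbonless graph on its index set, the pairwise Markov property implies the global Markov property.*

(c) *Every distribution derived from $P$ is pairwise.*

(d) *$P$ is essentially Gaussian.*

*In* (b), *ribbonless graphs may be replaced by summary or ancestral graphs. If the derived distributions have locally bounded densities, then these properties are also equivalent to their orders being uniformly bounded.*

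*Proof.* Theorem 1 gives (a)⇒(d), Propositions 2 and 3 give (d)⇒(c), and Proposition 5 gives (c)⇒(a). The result of [17] gives (a)⇒(b).

For (b)⇒(a), suppose that $X_A\perp\!\!\!\perp X_B\mid X_C$ and $X_A\perp\!\!\!\perp X_D\mid X_C$ in a derived distribution, and marginalise to $A\cup B\cup C\cup D$. Draw lines between all nodes of $C$, arrows from each node of $C$ to each node outside $C$, and arcs between all nodes of $A$ and between all nodes of $B\cup D$. This is a maximal ancestral graph. Its pairwise Markov property follows from the two hypotheses, and its global Markov property includes $X_A\perp\!\!\!\perp X_{B\cup D}\mid X_C$.

The last assertion follows from Theorem 2. ∎

**Corollary 1.** *The essentially Gaussian distributions form the largest stable class of compositional distributions. They also form the largest stable class of pairwise distributions.*

In a stable class it is enough to assume composition for $C=\varnothing$, since the general case follows by conditioning on $X_C=x_C$.

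*Discrete and compact state spaces.* There is no analogue of the Gaussian family for categorical, count, zero-inflated or circular data.

**Corollary 2.** *Let $P$ belong to a stable class of compositional distributions. Suppose that $P_v$ has an atom, or that $\mathcal X_v$ is compact and $f$ is strictly positive and continuous in $x_v$. Then $X_v$ is independent of $X_{V\setminus v}$.*

*Proof.* The Gaussian variables (6.1) have an atom in the first case and are bounded in the second. Hence they are constant. ∎

*Real variables.* On the real line, smoothness leaves one parameter for each pair of nodes.

**Corollary 3.** *Let $P$ have a strictly positive, continuously differentiable Lebesgue density $p$ on a product of open intervals, with marginal densities $p_v$. Then $P$ belongs to a stable class of compositional distributions if and only if, almost everywhere,*
$$p(x)=(\det R)^{-1/2}\exp\Big\{-\tfrac12\,g(x)^{\mathsf T}(R^{-1}-I)\,g(x)\Big\}\prod_vp_v(x_v),$$
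*where $R$ is a regular correlation matrix and each $g_v(X_v)$ is a real standard Gaussian variable.*

*Proof.* A distribution of this form is essentially Gaussian. Conversely, the functions (6.1) are continuously differentiable. If two coordinates of $g_v$ were linearly independent modulo constants, a regular bivariate Gaussian vector would be concentrated on a continuously differentiable curve, which is impossible.

Thus $g_v$ can be taken real-valued and standardised. If it is constant, replace it by the increasing transformation of $X_v$ to a standard Gaussian variable. The correlation matrix $R$ of $g(X)$ is regular by positivity. Since $f$ is a function of $g$, it is the density of $g(X)$ with respect to the product of its marginals. ∎

For monotone $g_v$, these are the Gaussian copula, or nonparanormal, distributions [12].

## 9. Discussion on the assumptions

*Why copying?* Totally positive distributions are compositional and closed under marginalisation and conditioning [7]. They include dependent binary variables, so copying cannot be omitted.

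The theorems do not say that a given non-Gaussian distribution violates composition. Any distribution faithful to a graph satisfies it. They say that, outside the essentially Gaussian case, no choice of a stable model class can guarantee composition. A violation can always be built from the distribution's own conditional distributions in finitely many steps, without adjusting a parameter or taking a limit.

*Why positivity?* Consider collections of fair bits divided into mutually independent groups, with all bits in a group equal. These distributions are compositional and closed under marginalisation and copying. Their dependence is not carried by Gaussian statistics.

*Why sequences of statistics?* Take independent standard bivariate Gaussian pairs $(Y_i,Z_i)$ with correlations $0<\rho_i<1$ and $\sum_i\rho_i^2<\infty$. The law of the two sequences is positive, by Kakutani's theorem, and essentially Gaussian. Its odds-ratio space is infinite-dimensional.

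*Further work.* The violation of composition that we obtain involves finitely many variables, but we do not bound their number uniformly in $P$. We also do not know whether local boundedness can be dropped from Theorem 2. It is not assumed in the equivalence of (a)–(d).

## Appendix: Proofs

We begin with three auxiliary lemmas. The first uses two standard facts [10, Chapter 6]. For polynomials of bounded degree in jointly Gaussian variables, the closures in probability and in $L^2$ coincide. For degree at most two, every element of this closure has the form
$$c+\sum_i\{\beta_i\xi_i+\lambda_i(\xi_i^2-1)\}\tag{A.1}$$
for a suitable orthonormal basis $(\xi_i)$ of the centred Gaussian space.

**Lemma 2.** *Let $\mathcal E\subseteq L^0(\rho)$ be a closed linear subspace that contains the constants and whose elements are Gaussian under $\rho$. Let $\mathcal Q$ be the closure in probability of the polynomials of degree at most two in elements of $\mathcal E$. Let $\rho'=e^q\rho$ be a probability measure, with $q$ finite and $\sigma(\mathcal E)$-measurable. Then the elements of $\mathcal E$ are Gaussian under $\rho'$ if and only if $q\in\mathcal Q$.*

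*Proof.* (⇒) Take an orthonormal basis $(\xi_i)$ of the centred elements of $\mathcal E$. The density of $\rho'$ with respect to $\rho$ on $\sigma(\xi_1,\dots,\xi_k)$ is the exponential of a quadratic polynomial. By martingale convergence, these densities tend to $e^q$ almost surely.

(⇐) Write $q$ as in (A.1). For each $k$, it is a quadratic polynomial in $\xi_1,\dots,\xi_k$ plus a remainder independent of these under $\rho$. Hence under $\rho'$ the vector $(\xi_1,\dots,\xi_k)$ has a Lebesgue density with quadratic logarithm, and so is Gaussian. Every element of $\mathcal E$ is a limit in probability of affine functions of such vectors. ∎

For the next two lemmas, use the notation of Section 6.1 and put $\mathcal E=\mathcal E(Y;Z)$. Define $K:L^2(\mu)\to L^2(\pi)$ by $K\varphi(y)=\mathbb E[\varphi(Z)\mid Y=y]$. On a standard Borel space, the Radon–Nikodym derivatives of measures $\Lambda\ll\mu$ have a version $r(\Lambda,z)$ that is jointly measurable in $\Lambda$ and $z$.

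**Lemma 3.** *For almost all $z$, the function $\ell_z$ is $\sigma(\mathcal E)$-measurable. Moreover, $\sigma(\mathcal E)$ is generated by the functions $K\varphi$. In particular, $Y$ and $Z$ are independent given $(h(Y))_{h\in\mathcal E}$.*

*Proof.* Let $s_1,s_2,\dots$ be independent draws from $\mu$. Since $\int b(s,y)\mu(ds)=1$, the law of large numbers and Fubini's theorem give
$$\frac1N\sum_{j\le N}e^{\ell_{s_j}-\ell_z}\longrightarrow e^{-\ell_z}\qquad\pi\text{-almost everywhere},$$
for almost all $z$ and $(s_j)$. This proves the first assertion. It follows that $K\varphi=\int\varphi(z)b(z,\cdot)\mu(dz)$ is $\sigma(\mathcal E)$-measurable.

Conversely, the law $\Lambda_y$ of $Z$ given $Y=y$ is measurable with respect to the functions $K\varphi$, and $b(z,y)=r(\Lambda_y,z)$ almost everywhere. Hence almost all $\ell_z$, and so all elements of $\mathcal E$, are measurable with respect to these functions. ∎

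Let $T(y,\cdot)$ be the Markov kernel that draws $Z$ given $Y=y$ and then draws a new $Y$ given $Z$. Let $\delta_m(y)\le2$ be the $L^1$ distance between $T^m(y,\cdot)$ and $\pi$.

**Lemma 4.** *We have $\delta_m(y)\to0$ for almost all $y$. For each $m\ge1$, the functions $T^m\varphi$, with $\varphi$ bounded, generate $\sigma(\mathcal E)$.*

*Proof.* The kernel $T$ has the symmetric positive density $t(y,y')=\int b(z,y)b(z,y')\mu(dz)$. On $L^2(\pi)$ it is the positive semidefinite contraction $KK^*$. Its fixed vectors are constant, because
$$\langle\varphi,(I-T)\varphi\rangle=\tfrac12\iint\{\varphi(y)-\varphi(y')\}^2\,t(y,y')\,\pi(dy)\pi(dy').$$
By the spectral theorem, $T^m\varphi\to\int\varphi\,d\pi$ in $L^2$. By density, the same holds in $L^1$ for $\varphi\in L^1$. The density of $T^m(y,\cdot)$ is $T^{m-1}$ applied to $t(y,\cdot)$, which gives the first assertion.

Since $\ker T^m=\ker T=\ker K^*$, the ranges of $T^m$ and $K$ have the same closure. The second assertion now follows from Lemma 3. ∎

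**Proof of Proposition 2.** Since $f$ is a function of $g$, each $f_A$ is a function of $g_A=(g_v)_{v\in A}$. By (4.1) and the formula $f/f_C$ for conditional densities, condition 2 of the definition is preserved by marginalisation, copying and conditioning. Condition 1 is clearly preserved by marginalisation.

For disjoint $A$ and $B$, write each coordinate of $g_B(X_B)$ as its orthogonal projection on the closed span of the constants and the coordinates of $g_A(X_A)$, plus a residual. The residuals are jointly Gaussian and independent of $g_A(X_A)$. Since $X_A\perp\!\!\!\perp X_B\mid g_A(X_A)$, they are independent of $X_A$.

Hence $g_B(X_B)$ is Gaussian given almost any value of $X_A$. For a copy $X'_B$, the statistic $g_B(X'_B)$ is the same projection plus Gaussian residuals independent of $X_V$. So condition 1 is preserved in both cases. ∎

**Proof of Proposition 3.** Let $\mathcal E$ be the closed span of the constants and the coordinates of the $g_v$. Its elements are Gaussian under both $\bigotimes_vP_v$ and $P$. By Lemma 2, $\log f\in\mathcal Q$.

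Under $\bigotimes_vP_v$, choose an orthonormal basis of the centred elements of $\mathcal E$ in which each vector depends on one node. The Hermite polynomials of degree at most two in this basis form an orthogonal basis of $\mathcal Q$, and each involves at most two nodes. Grouping the expansion of $\log f$ by these nodes gives the result. ∎

**Proof of Lemma 1.** With respect to the product of the three block marginals, $(X,Y,Z)$ has density $a(x,y)b(z,y)$, where $a$ is the density of $(X,Y)$. Put $c(x,z)=\int a(x,y)b(z,y)\pi(dy)$. Then $\pi_{x,z}$ has density $a(x,\cdot)b(z,\cdot)/c(x,z)$ with respect to $\pi$.

Let $Y'$ be a copy of $Y$ given $(X,Z)$. Let $\Lambda$ be the conditional law of $Z$ given $(X,Y,Y')$. Its density with respect to $\mu$ is proportional to
$$z\mapsto\frac{b(z,Y)\,b(z,Y')}{c(X,z)}.\tag{A.2}$$

Put $Z_0=Z$, and let $Z_1,Z_2,\dots$ be successive copies of $Z$ given $(X,Y,Y')$. Each $(X,Y,Z_i)$ has the law of $(X,Y,Z)$, so $X\perp\!\!\!\perp Z_i\mid Y$. By composition, $X\perp\!\!\!\perp(Z_0,\dots,Z_k)\mid Y$ for every $k$, and hence the same holds for the whole sequence. Given $(X,Y,Y')$, this sequence is an independent sample from $\Lambda$, so it determines $\Lambda$ almost surely. Therefore
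$$X\perp\!\!\!\perp(Z,\Lambda)\mid Y.\tag{A.3}$$

Let $S=(S_1,S_2,\dots)$ be an independent sample from $\mu$, independent of all these variables. Define
$$R_j=\ell_{S_j}(Y')-\ell_Z(Y')-\log c(X,S_j)+\log c(X,Z).$$
By (A.2), almost surely
$$R_j=\log r(\Lambda,S_j)-\log r(\Lambda,Z)-\ell_{S_j}(Y)+\ell_Z(Y).$$
Thus $R=(R_j)_j$ is a function of $(Y,Z,\Lambda,S)$, and (A.3) gives $X\perp\!\!\!\perp R\mid(Y,Z,S)$.

Given $(X,Y,Z,S)=(x,y,z,s)$, the variable $Y'$ has law $\pi_{x,z}$. The conditional law $L(x,z,s)$ of $R$ is therefore a translate of the law of the sequence $(\ell_{s_j}-\ell_z)_j$ under $\pi_{x,z}$. We have shown that it agrees almost everywhere with a function of $(y,z,s)$.

The law of $(X,Y,Z,S)$ is equivalent to the product of its four marginals. By Fubini's theorem, we can fix $y$ and $s$ such that $(\ell_{s_j})_j$ is a dense sequence in $\mathcal S$, and $L(x,z,s)$ depends only on $z$ on a measurable set $\Omega$ of full measure. We may assume that $\ell_z\in\mathcal S$ on $\Omega$.

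Let $(x,z),(x',z)\in\Omega$. Every linear combination of the constants and the functions $\ell_{s_j}-\ell_z$ has the same law under $\pi_{x,z}$ and $\pi_{x',z}$ up to translation. These combinations are dense in $\mathcal E(Y;Z)$. If they converge in probability to $h$, then their laws converge under both measures, so the translations are bounded. Passing to a subsequence gives the assertion for $h$. ∎

**Proof of Proposition 4.** Write $\mathcal E=\mathcal E(Y;Z)$. Fix $n\ge2$, and let $Z_1,\dots,Z_n$ be copies of $Z$ given $Y$. For $\mathbf z=(z_1,\dots,z_n)$, the law of $Y$ given these values is
$$\pi_{\mathbf z}\propto e^{\ell_{z_1}+\dots+\ell_{z_n}}\,\pi.$$
In Parts I–III, we show that the elements of $\mathcal E$ are Gaussian under $\pi_{\mathbf z}$ for almost all $\mathbf z$. In Part IV, we return to $\pi$.

For $m\ge1$, let $W^m_1,W^m_2,\dots$ have law $T^m(Y,\cdot)$, conditionally independent of each other and of the $Z_i$ given $Y$. Each is obtained by alternately copying $Z$ given the latest $Y$ and $Y$ given the latest $Z$, and then marginalising over the intermediate blocks. Hence $Y$ and any finite number of these variables have a distribution derived from $P$.

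Apply Lemma 1 with $Z_n$ in the role of $Z$ and with $X=(Z_1,\dots,Z_{n-1},W^m_1,\dots,W^m_k)$, for all $m\ge1$ and $k\ge0$. By Fubini's theorem, almost every $\mathbf z$ satisfies $\ell_{z_1}\in\mathcal S$ and has the following two properties.

(i) For almost all $s$, the measures $\pi_{\mathbf z}$ and $\pi_{(s,z_2,\dots,z_n)}$ are translates on $\mathcal E$.

(ii) For all $m$ and $k$, the laws of $Y$ given $\mathbf z$ and $(W^m_1,\dots,W^m_k)=w$, with $w$ in a set of full measure, are translates of one another on $\mathcal E$.

Fix such a $\mathbf z$. In Parts I–III, all probabilities are conditional on it.

*Part I: sub-Gaussian tails.* Take $s$ as in (i) with $\ell_s\in\mathcal S$. Put $h=\ell_s-\ell_{z_1}\in\mathcal E$ and $\psi(t)=\mathbb E e^{th(Y)}\in(0,\infty]$. Then $\psi(1)<\infty$ and $\pi_{(s,z_2,\dots,z_n)}=e^h\pi_{\mathbf z}/\psi(1)$. By (i), there is a constant $\gamma$ such that
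$$\psi(t+1)=\psi(1)\,e^{\gamma t}\,\psi(t)\qquad(t\in\mathbb R).$$
Hence $\log\psi(j)=j\log\psi(1)+\gamma j(j-1)/2$ for all integers $j$. By convexity,
$$\log\mathbb E e^{th(Y)}\le C_h(1+t^2)\qquad(t\in\mathbb R).\tag{A.4}$$
By Hölder's inequality, such a bound holds for every $h$ in the linear span $\mathcal E_0$ of these functions and the constants. This span is dense in $\mathcal E$.

*Part II: independent increments.* Fix $h\in\mathcal E_0$ and $m$. Let $\mathcal F_k=\sigma(W^m_1,\dots,W^m_k)$, and put
$$M_k=\mathbb E[h(Y)\mid\mathcal F_k],\qquad\varepsilon_k=h(Y)-M_k,\qquad D_k=M_k-M_{k-1}.$$
All these variables have exponential moments of every order. By (ii), the conditional laws of $\varepsilon_k$ given $\mathcal F_k$ are centred translates of one another. They are therefore equal, so $\varepsilon_k$ is independent of $\mathcal F_k$.

Since $\varepsilon_{k-1}=D_k+\varepsilon_k$, it follows that
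$$\mathbb E e^{t\varepsilon_{k-1}}=\mathbb E[e^{tD_k}\mid\mathcal F_{k-1}]\;\mathbb E e^{t\varepsilon_k}.$$
The conditional moment generating function of $D_k$ is thus finite and deterministic, and $D_k$ is independent of $\mathcal F_{k-1}$. Consequently,
$$h(Y)-\mathbb Eh(Y)=D_1+\dots+D_k+\varepsilon_k\tag{A.5}$$
is a sum of independent variables.

*Part III: the summands are uniformly small.* By the law of large numbers, the sequence $(W^m_k)_k$ determines $T^m\varphi(Y)$ for each bounded $\varphi$. By Lemma 4 and the equivalence of $\pi_{\mathbf z}$ and $\pi$, it determines $h(Y)$. Hence $\varepsilon_k\to0$ in $L^1$ as $k\to\infty$.

Write the sign of $D_k$ as $\theta(W^m_1,\dots,W^m_k)$. Since $D_k=\mathbb E[\varepsilon_{k-1}\mid\mathcal F_k]$, we have $\mathbb E|D_k|=\mathbb E[\varepsilon_{k-1}\theta]$. If $W^m_k$ is replaced by an independent draw from $\pi$, this expectation becomes zero. Given $Y$ and $\mathcal F_{k-1}$, the replacement changes the law of $W^m_k$ by $\delta_m(Y)$ in $L^1$. Therefore
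$$\sup_k\mathbb E|D_k|\le\sup_k\mathbb E\big[|\varepsilon_{k-1}|\,\delta_m(Y)\big]\le\big\{\operatorname{var}h(Y)\cdot\mathbb E\,\delta_m(Y)^2\big\}^{1/2}.$$
By Lemma 4 and dominated convergence, the right-hand side tends to zero as $m\to\infty$.

Choose $k=k(m)$ with $\mathbb E|\varepsilon_k|\le1/m$. Then (A.5) represents one fixed law as the row sums of a null array of independent variables. By Khintchine's theorem, such a law is infinitely divisible [18, Theorem 9.3].

Since all exponential moments are finite, the Lévy–Khintchine formula extends to real exponents [18, Theorem 25.17]:
$$\log\mathbb E e^{th(Y)}=\beta t+\tfrac12\sigma^2t^2+\int(e^{tu}-1-tu)\,N(du).$$
If $N\ne0$, this grows at least exponentially as $t\to\infty$ or as $t\to-\infty$, contradicting (A.4). Thus $h(Y)$ is Gaussian. By density, every element of $\mathcal E$ is Gaussian under $\pi_{\mathbf z}$.

*Part IV: removing the conditioning.* Use the cases $n=2$ and $n=3$. Choose $(z_1,z_2)$ such that the elements of $\mathcal E$ are Gaussian under $\pi_{(z_1,z_2)}$, and also under $\pi_{(z_1,z_2,z)}\propto e^{\ell_z}\pi_{(z_1,z_2)}$ for almost all $z$. By Lemmas 2 and 3, $\ell_z\in\mathcal Q$ for almost all $z$. Notice that $\mathcal Q$ depends only on $\mathcal E$ and the null sets of $\pi$.

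Now choose $(z_1,z_2)$ again, such that the elements of $\mathcal E$ are Gaussian under $\pi_{(z_1,z_2)}$ and $\ell_{z_1},\ell_{z_2}\in\mathcal Q$. Since $\pi\propto e^{-\ell_{z_1}-\ell_{z_2}}\pi_{(z_1,z_2)}$, Lemma 2 shows that they are Gaussian under $\pi$. ∎

**Proof of Theorem 1.** For each $v$, add a copy $Z^v$ of $X_{V\setminus v}$ given $X_v$. Put $Y=X_V$ and $Z=(Z^v)_{v\in V}$. Let $\ell^v_s$ and $\mathcal E_v$ be the log densities and the odds-ratio space of the pair $(X_v;X_{V\setminus v})$.

The $Z^v$ are independent given $Y$, so
$$\ell_z(x)=\sum_v\ell^v_{z^v}(x_v)+\kappa(z)$$
for some function $\kappa$. By positivity, the law of $Z$ is equivalent to the product of the laws of the $Z^v$. Varying only the component $z^v$ therefore shows that $\ell^v_s-\ell^v_{s'}\in\mathcal E(Y;Z)$ for almost all $(s,s')$. Hence $\mathcal E_v\subseteq\mathcal E(Y;Z)$ for every $v$.

By Proposition 4, every linear combination of elements of the spaces $\mathcal E_v$ is Gaussian under $P$. These elements are therefore jointly Gaussian.

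Choose $s_0,s_1,\dots$ such that $(\ell^v_{s_j})_j$ is a dense sequence in the corresponding support. Let $g_v$ have the coordinates (6.1) for the pairs $(s_j,s_0)$. These differ from $\ell^v_{s_j}-\ell^v_{s_0}$ by constants, so they lie in $\mathcal E_v$ and generate $\sigma(\mathcal E_v)$. Lemma 3 gives $X_v\perp\!\!\!\perp X_{V\setminus v}\mid g_v(X_v)$. ∎

**Proof of Theorem 2.** It suffices to show that, if $d\ge3$, every derived distribution has order at most $d-1$. Take one, with index set $V$ and density $f$. Let $v\in V$ and $A\subseteq V\setminus v$ with $|A|=m=d-1$. We prove that $\Delta_{A\cup v}\log f=0$ almost everywhere.

Let $a(x,y)$ be the density of $(X_{V\setminus v},X_v)$ with respect to the product of the two block marginals. Put $\pi=P_v$ and $n=2^m$. Take $n$ conditionally independent copies of $X_{V\setminus v}$ given $X_v$, and marginalise to these copies. The resulting log density is $F+\sum_j\log f_{V\setminus v}(x_j)$, where
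$$F(x_1,\dots,x_n)=\log\int\prod_{j=1}^na(x_j,y)\,\pi(dy).$$
Hence $F$ is a sum of functions of at most $d$ nodes each.

*Part I: passing to equal arguments.* By local boundedness, there are sets $B_k$, increasing to a set of full measure, such that $F$ is essentially bounded above on each $B_k^n$. By Fatou's lemma, the map $(u_1,\dots,u_n)\mapsto\int\prod_ju_j\,d\pi$ is lower semicontinuous on non-negative functions in $L^0(\pi)$. The bound therefore holds whenever all $u_j$ lie in the support of the law of $a(x,\cdot)$, $x\in B_k$. Taking them equal shows that $a(x,\cdot)\in L^n(\pi)$ for almost all $x$.

To a pair $(x,x')$ associate the tuple $u=(u_S)_{S\subseteq A}$, where $u_S=a(x^S,\cdot)\in L^n(\pi)$. Let $A_1,\dots,A_n\subseteq A$ satisfy $\sum_j|A_j|>d$. For the tuples $u^1,\dots,u^n$ of $n$ independent pairs, the bound on the order of $F$ gives, almost surely,
$$\sum_{S_1\subseteq A_1,\dots,S_n\subseteq A_n}(-1)^{\sum_j|A_j\setminus S_j|}\log\int\prod_ju^j_{S_j}\,d\pi=0.\tag{A.6}$$
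By Hölder's inequality, the left-hand side is continuous in the $L^n$ norms wherever the integrals are positive. Almost every $u$ consists of strictly positive functions and lies in the support of its law. Hence, for almost all $(x,x')$, equation (A.6) holds with $u^1=\dots=u^n=u$. Fix such a pair.

*Part II: a polynomial identity.* Introduce indeterminates $t_S$ for $\varnothing\ne S\subseteq A$, and put $t_\varnothing=1$. Define a linear functional on polynomials of degree at most $n$ by
$$\lambda(t_{S_1}\cdots t_{S_n})=\log\int\prod_ju_{S_j}\,d\pi .$$
Make the invertible affine change of variables $\tau_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}t_{S'}$, and give $\tau_S$ weight $|S|$. By (A.6), $\lambda$ vanishes on every monomial in the $\tau_S$ of degree at most $n$ and weight greater than $d$.

Let $\Pi_+$ and $\Pi_-$ be the products of the $t_S$ over the subsets $S$ with $|A\setminus S|$ even and odd, respectively. Each has $n/2$ factors.

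Fix $i\in A$, and set $\tau_S=0$ for all $S\ni i$. Then $t_S=t_{S\setminus i}$ for all $S$, so $\Pi_+=\Pi_-$. Thus each monomial of $\Pi_+-\Pi_-$ contains, for every $i\in A$, a factor $\tau_S$ with $i\in S$. Its weight is therefore at least $m$. Since $2m=2d-2>d$, we obtain $\lambda\{(\Pi_+-\Pi_-)^2\}=0$.

Let $U_\pm$ be the corresponding products of the $u_S$. The last identity reads
$$\log\int U_+^2\,d\pi+\log\int U_-^2\,d\pi=2\log\int U_+U_-\,d\pi .$$
This is equality in the Cauchy–Schwarz inequality. Hence $\log(U_+/U_-)=\Delta_A\log a(\cdot,y)$ is almost everywhere constant in $y$. As $\log f-\log a$ does not depend on $y$, it follows that $\Delta_{A\cup v}\log f=0$ almost everywhere. ∎

**Proof of Proposition 5.** Suppose that $X_A\perp\!\!\!\perp X_B\mid X_C$ and $X_A\perp\!\!\!\perp X_D\mid X_C$. Let $Q$ and $Q'$ be the laws of $(X_B,X_D)$ given $(x_A,x_C)$ and $(x'_A,x_C)$. For almost all $(x_A,x'_A,x_C)$, they have the same $B$-marginal and the same $D$-marginal. Since the marginal distribution on $A\cup B\cup C\cup D$ is pairwise, $dQ'/dQ=e^{\alpha(x_B)+\beta(x_D)}$ for some finite functions $\alpha$ and $\beta$.

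Let $\alpha_N$ and $\beta_N$ be their truncations to $[-N,N]$. Equality of the marginals gives
$$\int(\alpha_N+\beta_N)(e^{\alpha+\beta}-1)\,dQ=0.$$
Truncation is odd and non-decreasing, so the integrand is non-negative. It therefore vanishes almost everywhere. Letting $N\to\infty$ gives $\alpha+\beta=0$, that is, $Q=Q'$. Hence $X_A\perp\!\!\!\perp X_{B\cup D}\mid X_C$. ∎
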